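\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Rn}{R_{\mathrm{new}}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\newtheorem{Condition}{Condition}
\renewcommand{\theCondition}{\Alph{Condition}}

\begin{document}
\title{\bf A short proof of asymptotic optimality for semi-supervised copula model averaging under uniform regularity conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gao, Liu and Zhang (2024) average $M$ copula-based regression estimators fitted to $n$ labeled and $N$ unlabeled observations. Their main theorem states that the cross-validated weights are asymptotically optimal, with a rate. We show by counterexample that the statement is false if its smoothness conditions are imposed only pointwise and model by model. We then give a short proof under uniform versions of those conditions, the main one being a common Lipschitz bound for the candidates' conditional copula densities on the closed cube. With a square-integrable response and $\log M=o(n)$, the excess risk is $O_p(\sqrt{\log(2M)/n})$ for every $N$. This implies the stated rate, and weight consistency follows in three lines. The proof needs no asymptotic normality, no linear expansion and no weighted empirical process.
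\end{abstract}
\noindent\textbf{Keywords}: asymptotic optimality, convex aggregation, copula-based regression, cross-validation, semi-supervised learning

\section{Introduction}
When responses are expensive and covariates are cheap, one would like unlabeled observations to contribute to prediction; see \citet{CC} for linear regression. The copula estimator of \citet{Noh} is well suited to this purpose, because the covariate margins enter it as separate ingredients. Its accuracy depends on the copula family, and \citet{DD} develop tests for the resulting misspecification.

Model averaging offers a way to avoid committing to one family. Its usual guarantee, following \citet{Hansen}, is that the risk at the selected weights is asymptotically equivalent to the smallest risk over all weights. \citet{ZL} and \citet{YZL} prove such results for cross-validation, with convergence rates of the candidate fits among their assumptions. \citet{WFJ} and \citet{YLZ} treat high-dimensional candidates. In the literature on aggregation, \citet{JN} obtained the excess risk $\sqrt{\log M/n}$ for convex combinations of given functions; see also \citet{Lecue}.

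\citet{GLZ}, hereafter GLZ, combine copula regression, unlabeled data and model averaging. In the notation of Section~\ref{sec:setup}, their Theorem 3 asserts that
\begin{equation}\label{eq:GLZ}
\frac{\Rn(\hat w)}{\inf_{w\in\W}\Rn(w)}
=1+O_p\left(\sqrt{\frac{M}{n\xi_n^2}}\vee\sqrt{\frac{M^3}{(n+N)\xi_n^2}}\right)=1+o_p(1).
\end{equation}
According to their main text, the argument passes through the asymptotic normality of the rank-based parameter estimators and a central limit theorem for the terms of the criterion. The details are in a supplement that was not available to us, so all comparisons below refer to the main text. This paper does three things.
\begin{itemize}
\item[(a)] It shows that \eqref{eq:GLZ} cannot be proved from the printed conditions read literally. The limit $1$ can fail when $M\to\infty$. The rate can fail for $M=2$ if the densities are smooth only inside the cube.
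\item[(b)] It proves \eqref{eq:GLZ} under uniform versions of the three smoothness conditions of GLZ, namely Conditions \ref{cA}--\ref{cC} below. For fixed $M$, these follow from the printed ones when the envelopes are locally uniform in the parameter and the densities are smooth, with positive normalizers, on the closed cube. None of the results of GLZ is used.
\item[(c)] Under the same conditions, it replaces the rate in \eqref{eq:GLZ} by $\sqrt{\log(2M)/n}/\xi_n$, for every $N$. It does likewise for weight consistency.
\end{itemize}

The proof is short because only orders of magnitude are needed. The effect of ranks on the score is bounded by a binomial variance. A single inequality bounds the error of all fitted regression functions at all points. Finally, the criterion is an average of its coefficients, so its error is controlled by the largest coefficient error. This last idea comes from convex aggregation \citep{JN}. Confining ranks between linear bounds is a classical device \citep{Shorack,RSZ}, used for copulas by \citet{Tsu}.

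Section~\ref{sec:setup} recalls the method and Section~\ref{sec:theory} states the results. Section~\ref{sec:counter} gives the counterexamples and Section~\ref{sec:end} concludes. The Appendix contains all proofs.

\section{Model setup}\label{sec:setup}
\subsection{Model averaging estimator}
Let $(Y,X)\in\mathbb{R}^{1+p}$ have continuous margins $F_0,\ldots,F_p$. Put $\mu(x)=\E(Y\mid X=x)$ and $\sigma^2=\E\{Y-\mu(X)\}^2$. We observe independent copies $(Y_i,X_i)$, $i\le n$, and $N\ge0$ further independent copies of $X$. Write $P_n$ for the average over the labeled sample and $P_{n+N}$ for the average over all covariates. Write $P$ for expectation over a new observation, with fitted functions held fixed.

Let $\hat F_0$ be $n/(n+1)$ times the empirical distribution function of the responses. Define $\hat F_j$ in the same way from all $n+N$ values of the $j$th covariate. Set $F(x)=(F_j(x_j))_{j=1}^p$ and $U=(U_0,\ldots,U_p)=(F_0(Y),F(X))$. Define $\hat F(x)$ similarly. For observation $i$, write $U_i=(U_{ij})_j$ and $\hat U_i=(\hat F_0(Y_i),\hat F(X_i))$.

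Candidate $m$ is a copula density $c_m(u;\theta)$ with $\theta\in\mathbb{R}^{q_m}$. Its score, Hessian and conditional density are
\[
s_m=\partial_\theta\log c_m,\qquad H_m=\partial_\theta s_m,\qquad
\pi_m(u;\theta)=\frac{c_m(u;\theta)}{\int_0^1c_m(t,u_1,\ldots,u_p;\theta)\,dt}.
\]
Let $\theta_m^*$ maximize $\E\log c_m(U;\theta)$, and let $\Theta_m$ be the closed ball of a small fixed radius $\eta$ around it. As in Theorem 1 of GLZ, $\hat\theta_m$ is a local root of the pseudo-score
\[
S_m(\theta)=n^{-1}\sum_{i=1}^n s_m(\hat U_i;\theta).
\]
Precisely, it is any root in $\Theta_m$, and is arbitrary if there is none. This covers the global pseudo-likelihood maximizer whenever that lies in $\Theta_m$. The fit and its target are
\begin{equation}\label{eq:fit}
\hat\mu_m(x)=\frac{P_n\{Y\pi_m(\hat F_0(Y),\hat F(x);\hat\theta_m)\}}{P_n\{\pi_m(\hat F_0(Y),\hat F(x);\hat\theta_m)\}},\qquad
\mu_m^*(x)=\E\{Y\pi_m(U_0,F(x);\theta_m^*)\}.
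\end{equation}
GLZ write $c_m$ for $\pi_m$ in the ratio, which gives the same estimator. For $w$ in the simplex $\W\subset\mathbb{R}^M$, a subscript $w$ denotes the weighted average, as in $\hat\mu_w=\sum_mw_m\hat\mu_m$.

\subsection{Weight selection criterion}
Split both samples into $K\ge2$ equal folds, and let $\tilde\mu_{m,[-k]}$ be \eqref{eq:fit} computed without fold $k$. At a sample point in fold $k$, let $\tilde\mu_m$ denote the value of $\tilde\mu_{m,[-k]}$. The weight vector $\hat w$ is any minimizer over $\W$ of
\[
\C(w)=\sum_mw_mP_n(\tilde\mu_m-Y)^2-\sum_mw_mP_{n+N}(\tilde\mu_m-\tilde\mu_w)^2,
\]
the sample version of the error-ambiguity decomposition of \citet{KV}.

Let $\hat\mu_m^*$ be \eqref{eq:fit} computed with $\theta_m^*$ for $\hat\theta_m$ and with margins estimated from the labeled data only. Define
\[
\Rn(w)=P(\hat\mu_w-\mu)^2,\qquad R^*(w)=P(\hat\mu_w^*-\mu)^2,\qquad R_0(w)=P(\mu_w^*-\mu)^2,
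\]
and $\xi_n=\inf_{\W}R^*$.

\section{Asymptotic properties}\label{sec:theory}
Throughout, $n\to\infty$ while $K$ and $p$ are fixed and the $q_m$ are bounded. Both $M$ and $N$ may depend on $n$. Put
\[
a_n=\sqrt{\log(2M)/n}\le\sqrt{M/n}.
\]
Lettered conditions are ours, and numbered conditions are those of GLZ.

\subsection{Convergence of the parameter estimators}
Let $d(t)=\min(t,1-t)$. For $\beta\in(0,1)$, define
\begin{align*}
B_\beta(u)&=\{v\in(0,1)^{p+1}:d(v_j)\ge\beta d(u_j)\text{ for all }j\},\\
G_{j\beta}(u)&=\sup\{\|\partial s_m(v;\theta)/\partial v_j\|:m\ge1,\ \theta\in\Theta_m,\ v\in B_\beta(u)\}.
\end{align*}

\begin{Condition}\label{cA}
Each $s_m(\cdot;\theta)$ is continuously differentiable on $(0,1)^{p+1}$, and $\E\sup_m\|s_m(U;\theta_m^*)\|^2<\infty$. Moreover, $\E\{d(U_j)^{1/2}G_{j\beta}(U)\}<\infty$ for every $j$ and every small $\beta>0$.
\end{Condition}

\begin{Remark}
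This follows from Condition 1 when its envelopes, which carry neither $m$ nor $\theta$ as an index, serve for all $m$ and all $\theta\in\Theta_m$. Indeed, a reproducing u-shaped envelope is bounded on $B_\beta(u)$ by a multiple of its value at $u$. Also, the weight functions $q$ of Condition 1 are symmetric and increase on $[0,1/2]$, so $d(t)\le q(t)^2\int_0^1q^{-2}$. Unbounded scores are allowed.
\end{Remark}

\begin{Condition}\label{cB}
Each $H_m(u;\theta)$ is continuous in $\theta$, and $\bar H(u)=\sup_m\sup_{\Theta_m}\|H_m(u;\theta)\|$ satisfies $\E\bar H(U)<\infty$. For each $u$, continuity at $\theta_m^*$ is uniform in $m$. The eigenvalues of $\Gamma_m=-\E H_m(U;\theta_m^*)$ are at least some $\gamma>0$ for all $m$.
\end{Condition}

\begin{Remark}
This is Condition 2 made uniform in $m$. By dominated convergence we may, and do, take $\eta$ so small that
\[
\omega(u)=\sup_m\sup_{\theta\in\Theta_m}\|H_m(u;\theta)-H_m(u;\theta_m^*)\|
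\]
satisfies $\E\omega(U)\le\gamma/4$.
\end{Remark}

\begin{Theorem}\label{th:theta}
Suppose Conditions \ref{cA}--\ref{cB} hold and $\log M=o(n)$. With probability tending to one, every $S_m$, $m\le M$, has a root in $\Theta_m$. Moreover, $\max_{m\le M}\|\hat\theta_m-\theta_m^*\|=O_p(a_n)$.
\end{Theorem}

\subsection{Convergence of the regression estimators}
\begin{Condition}\label{cC}
There is a constant $L$ such that, for all $m$, all $u,v\in[0,1]^{p+1}$ and all $\theta,\theta'\in\Theta_m$,
\[
|\pi_m(u;\theta)-\pi_m(v;\theta')|\le L(\|u-v\|_\infty+\|\theta-\theta'\|).
\]
\end{Condition}

\begin{Remark}
Condition 3 asks for continuous first derivatives of $c_m$. Suppose that $M$ is fixed, that Condition 3 holds on the closed cube, and that the denominator of $\pi_m(\cdot;\theta_m^*)$ is positive there. Then Condition \ref{cC} follows by compactness. It holds, for instance, for a Frank copula with positive parameter.

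Some assumption at the boundary is needed even to define $\Rn$, since $\hat F_j(x_j)=0$ whenever $x_j$ lies below the sample. Condition \ref{cC} does exclude the Gaussian and Clayton families. For these the density typically vanishes at $u_j=0$, and the estimator of GLZ reads $0/0$ at such $x$.
\end{Remark}

\begin{Theorem}\label{th:mu}
Suppose Conditions \ref{cA}--\ref{cC} hold, $\E Y^2<\infty$ and $\log M=o(n)$. Then $|\mu_m^*|\le(1+L)\E|Y|$ for all $m$, and
\[
\max_{m\le M}\sup_x|\hat\mu_m(x)-\mu_m^*(x)|=O_p(a_n).
\]
The same bound holds for $\hat\mu_m^*$ and for each $\tilde\mu_{m,[-k]}$.
\end{Theorem}

\subsection{Asymptotic optimality}
\begin{Theorem}\label{th:opt}
Suppose Conditions \ref{cA}--\ref{cC} hold, $\E Y^2<\infty$ and $\log M=o(n)$. Then, for any $N\ge0$,
\[
\Rn(\hat w)-\inf_{\W}\Rn=O_p(a_n).
\]
If also $a_n/\xi_n=o_p(1)$, then
\[
\frac{\Rn(\hat w)}{\inf_{\W}\Rn}=1+O_p\left(\sqrt{\frac{\log(2M)}{n\xi_n^2}}\right)=1+o_p(1).
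\]
\end{Theorem}

Condition 7 says that the rate in \eqref{eq:GLZ} is $o_p(1)$, so it implies $a_n/\xi_n=o_p(1)$. Condition 5 bounds $\xi_n$, and so the two together give $M=o(n)$. Hence Theorem~\ref{th:opt} yields \eqref{eq:GLZ} over the whole range of $M$, $N$ and $\xi_n$ that GLZ allow, once Conditions 1--3 are taken in the uniform form \ref{cA}--\ref{cC}. Conditions 4 and 6 are not used.

\begin{Remark}\label{rem:L2}
Conditions \ref{cA}--\ref{cC} enter only through Theorem~\ref{th:mu}. Suppose instead that $\E Y^2<\infty$, that Conditions 5 and 7 hold, and that each family of fits $(f_m)_m$ named in that theorem satisfies
\[
\sum_mP(f_m-\mu_m^*)^2=O_p(M/n).
\]
Then \eqref{eq:GLZ} holds whatever the copulas are; see Appendix~\ref{app:opt}.
\end{Remark}

\subsection{Convergence of weights}
Let $\mathcal{M}$ index the correctly specified candidates, for which $\mu_m^*=\mu$. Put $\hat w_\triangle=\sum_{m\in\mathcal{M}}\hat w_m$. Let $\zeta_n$ be the infimum of $R^*$ over weights supported outside $\mathcal{M}$.

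\begin{Theorem}\label{th:weight}
Suppose the assumptions of Theorem~\ref{th:mu} hold and $\emptyset\ne\mathcal{M}\ne\{1,\ldots,M\}$. Then $(1-\hat w_\triangle)^2\zeta_n=O_p(a_n)$. In particular, $\hat w_\triangle\to1$ in probability if $a_n/\zeta_n=o_p(1)$.
\end{Theorem}

This gives Theorem 4 of GLZ under the uniform conditions, again with a smaller rate.

\section{Counterexamples without uniformity}\label{sec:counter}
The printed Conditions 1--3 concern one model at a time. Conditions 4--6 are uniform in $m$, but they only bound the asymptotic covariance of $\hat\theta_m$, the functions $\mu_m^*$, the moments $P(\hat\mu_m^*)^2$, and certain variances formed from $Y$ and the $\mu_m^*$. This is not enough.

\begin{Proposition}\label{prop}
Let $p=K=2$ and $N=n$. There is a distribution with $|Y|\le1$ for which the following hold.
\begin{itemize}
\item[(a)] There are a fixed sequence of candidates, each smooth and positive on the closed cube, and a sequence $M\to\infty$, such that Conditions 1--7 hold and
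\[
\Rn(\hat w)/\inf_\W\Rn\ge7/5-o_p(1)
\]
along a subsequence.
\item[(b)] There are two fixed candidates such that Conditions 1--7 hold, with Condition 3 required at the points $F(x)$, $x\in\mathbb{R}^2$, and the rate in \eqref{eq:GLZ} fails.
\end{itemize}
Conditions \ref{cA} and \ref{cB} hold in both cases.
\end{Proposition}

Both examples exploit the fact that cross-validation and the final fit evaluate a density on different grids of ranks. Thus Condition \ref{cC} can be relaxed neither to a model-by-model bound nor to smoothness in the interior alone. We do not claim that Conditions \ref{cA}--\ref{cC} are the weakest possible.

\section{Concluding remarks}\label{sec:end}
Under Conditions \ref{cA}--\ref{cC}, asymptotic optimality and weight consistency follow from one uniform comparison of the criterion with $R_0$. The resulting bound is free of $N$ and is no larger than the bound in \eqref{eq:GLZ} for any $N$. In this setting, therefore, the dependence of \eqref{eq:GLZ} on $N$ does not show that unlabeled data improve the rate, although they may well improve constants. Copulas with singular densities are not covered here. For them one must first define the fit outside the sample range, after which the integrated bound in Remark~\ref{rem:L2} would suffice.

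\appendix
\section{Proofs of the theorems}
We use Nemirovski's moment inequality \citep[Lemma 14.24]{BvdG}. If $P_\nu$ is the empirical measure of $\nu$ i.i.d.\ observations and $|f_1|,\ldots,|f_J|\le\Phi$, then
\begin{equation}\label{eq:max}
\E\max_{j\le J}|(P_\nu-P)f_j|\le\sqrt{8\log(2J)\,P\Phi^2/\nu}.
\end{equation}

\subsection{Proof of Theorem~\ref{th:theta}}
\emph{Removing the ranks.} We first show that
\[
\Delta_n=\max_m\sup_{\theta\in\Theta_m}\|S_m(\theta)-P_ns_m(U;\theta)\|=O_p(n^{-1/2}).
\]
Let $A_\beta$ be the event that $\hat U_i\in B_\beta(U_i)$ and $d(U_{ij})\ge\beta/n$ for all $i\le n$ and all $j$.

Coordinate $j$ is ranked among $\nu\ge n$ uniform variables $V_{(1)}<\dots<V_{(\nu)}$. Their spacings are exchangeable, so $(\nu+1)V_{(i)}/i$ is a reversed martingale with mean one. By Doob's inequality, $i/(\nu+1)\ge\beta V_{(i)}$ for all $i$ with probability at least $1-\beta$. The same holds at the upper end by symmetry. Also, $\Pr\{\min_{i\le n}d(U_{ij})<\beta/n\}\le2\beta$. Hence $\Pr(A_\beta)\ge1-4(p+1)\beta$.

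Given $U_i$, the variable $(\nu+1)\hat U_{ij}-1$ is binomial$(\nu-1,U_{ij})$. So, when $d(U_{ij})\ge\beta/n$,
\[
\E\{(\hat U_{ij}-U_{ij})^2\mid U_i\}
=\frac{(\nu-1)U_{ij}(1-U_{ij})+(1-2U_{ij})^2}{(\nu+1)^2}\le\frac{2d(U_{ij})}{\beta n}.
\]
Since $B_\beta(U_i)$ is convex, on $A_\beta$ we have $\Delta_n\le n^{-1}\sum_{i,j}|\hat U_{ij}-U_{ij}|G_{j\beta}(U_i)$. Therefore
\[
\E(\Delta_n\I_{A_\beta})\le\sqrt{2/(\beta n)}\sum_j\E\{d(U_j)^{1/2}G_{j\beta}(U)\}.
\]
Markov's inequality proves the claim, as $\beta$ can be taken arbitrarily small.

\emph{Locating the roots.} Conditions \ref{cA}--\ref{cB} justify differentiation under the expectation, so $\E s_m(U;\theta_m^*)=0$. By \eqref{eq:max},
\[
D_n=\Delta_n+\max_m\|P_ns_m(U;\theta_m^*)\|=O_p(a_n).
\]
Apply \eqref{eq:max} to the entries of $H_m\I(\bar H\le\tau)$. This bounds $\E\max_m\|P_nH_m(U;\theta_m^*)+\Gamma_m\|$ by a multiple of $\tau a_n+\E\bar H\I(\bar H>\tau)$, which tends to zero for $\tau=a_n^{-1/2}$. Also $P_n\omega\to\E\omega(U)\le\gamma/4$. So, with probability tending to one, $P_nH_m(U;\theta)\preceq-(\gamma/2)\mathrm{Id}$ for all $m\le M$ and $\theta\in\Theta_m$. On that event,
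\[
h^\top S_m(\theta_m^*+h)\le D_n\|h\|-\gamma\|h\|^2/2\qquad(\|h\|\le\eta).
\]
Every root thus has $\|h\|\le2D_n/\gamma$. When $D_n<\gamma\eta/2$, the right side is negative for $\|h\|=\eta$. The maximizer of the pseudo-likelihood over $\Theta_m$ is then interior, and so is a root.\qed

\subsection{Proof of Theorem~\ref{th:mu}}
By Theorem~\ref{th:theta} and the Dvoretzky--Kiefer--Wolfowitz inequality,
\[
\kappa_n=\max_j\|\hat F_j-F_j\|_\infty+\max_m\|\hat\theta_m-\theta_m^*\|=O_p(a_n).
\]
Fix $m$ and $x$, and put $\varphi(t)=\pi_m(t,F(x);\theta_m^*)$. This is an $L$-Lipschitz probability density on $[0,1]$, so $0\le\varphi\le1+L$. That gives the bound on $\mu_m^*$. Now write $\varphi(U_0)=\varphi(0)+\int_0^1\I(U_0>t)\varphi'(t)\,dt$. For $Z=Y$ and for $Z=1$, Condition \ref{cC} gives
\begin{multline*}
\big|P_n\{Z\pi_m(\hat F_0(Y),\hat F(x);\hat\theta_m)\}-P\{Z\varphi(U_0)\}\big|\\
\le L\kappa_nP_n|Z|+(1+L)|(P_n-P)Z|+L\int_0^1|(P_n-P)\{Z\I(U_0>t)\}|\,dt.
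\end{multline*}
The right side involves neither $m$ nor $x$, and its last two terms have total expectation at most $(1+2L)\sqrt{\E Z^2/n}$. Thus the numerator in \eqref{eq:fit} is $\mu_m^*(x)+O_p(a_n)$ and the denominator is $1+O_p(a_n)$, uniformly in $m$ and $x$. This proves the bound for $\hat\mu_m$.

The argument applies unchanged to $\hat\mu_m^*$. Each $\tilde\mu_{m,[-k]}$ is the estimator \eqref{eq:fit} for a sample with at least $n/2$ labels.\qed

\subsection{Proof of Theorem~\ref{th:opt}}\label{app:opt}
Let $\delta_n^2$ be the largest, over $m$, of the four quantities
\[
P(\hat\mu_m-\mu_m^*)^2,\quad P(\hat\mu_m^*-\mu_m^*)^2,\quad P_n(\tilde\mu_m-\mu_m^*)^2,\quad P_{n+N}(\tilde\mu_m-\mu_m^*)^2.
\]
Put $z_n=\sigma^2+(P_n-P)Y^2$, which does not depend on $w$, and
\[
\epsilon_n=\sup_{\W}\max\{|\C-z_n-R_0|,\ |\Rn-R_0|,\ |R^*-R_0|\}.
\]

\begin{Lemma}\label{lem}
Suppose $\E Y^2<\infty$ and $|\mu_m^*|\le B$ for all $m$. If $\delta_n=O_p(r_n)$ with $a_n\le r_n\to0$, then $\epsilon_n=O_p(r_n)$.
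\end{Lemma}
\begin{proof}
In any $L^2$ space,
\begin{equation}\label{eq:sq}
\big|\|f\|^2-\|g\|^2\big|\le\|f-g\|\,(\|f-g\|+2\|g\|).
\end{equation}
This bounds $|\Rn-R_0|$ and $|R^*-R_0|$ by $\delta_n(\delta_n+2B+2\sqrt{\E Y^2})$. Next, a variance is half the mean squared difference of two independent draws. Hence
\begin{align*}
\C(w)&=\sum_mw_mP_n(\tilde\mu_m-Y)^2-\frac12\sum_{m,m'}w_mw_{m'}P_{n+N}(\tilde\mu_m-\tilde\mu_{m'})^2,\\
R_0(w)+\sigma^2&=\sum_mw_mP(\mu_m^*-Y)^2-\frac12\sum_{m,m'}w_mw_{m'}P(\mu_m^*-\mu_{m'}^*)^2.
\end{align*}
Both the $w_m$ and the $w_mw_{m'}$ are nonnegative and sum to one. By \eqref{eq:sq}, replacing every $\tilde\mu_m$ by $\mu_m^*$ therefore changes $\C(w)$ by $O_p(r_n)$, uniformly in $w$. After this replacement, $|\C-z_n-R_0|$ is at most
\[
\max_m|(P_n-P)(\mu_m^{*2}-2Y\mu_m^*)|+\frac12\max_{m,m'}|(P_{n+N}-P)(\mu_m^*-\mu_{m'}^*)^2|.
\]
This is $O_p(a_n)$ by \eqref{eq:max}, with envelopes $B^2+2B|Y|$ and $4B^2$.
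\end{proof}

Theorem~\ref{th:mu} and Lemma~\ref{lem} give $\epsilon_n=O_p(a_n)$. Since $\hat w$ minimizes $\C$,
\begin{equation}\label{eq:R0}
R_0(\hat w)\le\inf_\W R_0+2\epsilon_n.
\end{equation}
It follows that $\Rn(\hat w)-\inf_\W\Rn\le4\epsilon_n$, which is the first assertion. Moreover, $\inf_\W\Rn\ge\xi_n-2\epsilon_n$. If $a_n/\xi_n=o_p(1)$, then with probability tending to one this is at least $\xi_n/2$, and
\[
0\le\frac{\Rn(\hat w)}{\inf_\W\Rn}-1\le\frac{8\epsilon_n}{\xi_n}.
\]
This proves Theorem~\ref{th:opt}.\qed

For Remark~\ref{rem:L2}, condition on the data outside fold $k$. The labeled and pooled averages of $\sum_m(\tilde\mu_{m,[-k]}-\mu_m^*)^2$ over that fold both have conditional mean $\sum_mP(\tilde\mu_{m,[-k]}-\mu_m^*)^2$. Markov's inequality then gives $\delta_n=O_p(\sqrt{M/n})$, and the argument above applies with $r_n=\sqrt{M/n}$.

\subsection{Proof of Theorem~\ref{th:weight}}
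Here $\inf_\W R_0=0$. If $\hat w_\triangle<1$, let $v$ be the renormalized restriction of $\hat w$ to the complement of $\mathcal{M}$. By \eqref{eq:R0},
\[
2\epsilon_n\ge R_0(\hat w)=(1-\hat w_\triangle)^2R_0(v)\ge(1-\hat w_\triangle)^2\zeta_n-\epsilon_n,
\]
and $\epsilon_n=O_p(a_n)$.\qed

\section{Proof of Proposition~\ref{prop}}
Let $\psi(t)=2t-1$, and let $U$ have density $1+\psi(u_0)\psi(u_2)$. Put $Y=\psi(U_0)$, and let $X_j$ be the standard normal quantile of $U_j$. Then $X_1$ and $X_2$ are independent, $\mu(X)=\psi(U_2)/3$, and $P\mu^2=1/27$.

For a function $b$ on $[0,1]$ with $|b|\le3/4$ and $\int b=0$, consider the copula density
\[
c_b(u;\theta)=\{1+\psi(u_0)b(u_1)\}\{1+\tfrac12\tanh(\theta)\psi(u_1)\psi(u_2)\}.
\]
The score does not involve $b$, and it is bounded with bounded derivatives. We have $\theta^*=0$ and $\Gamma=1/36$. The rank corrections in the asymptotic variance vanish because $U_1$ and $U_2$ are independent, so that variance is $36$ for every $b$. Thus Conditions 1, 2, 4, \ref{cA} and \ref{cB} hold. Condition 3 holds wherever $b$ is smooth. A finite list of functions $b$ that are smooth on $[0,1]$ also satisfies Condition \ref{cC}.

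Since $\sum_i\psi(\hat U_{i0})=0$, the fit is $\bar Y+Tb(\hat F_1(x_1))$. Here $\bar Y=P_nY\to0$ and $T=P_n\{Y\psi(\hat F_0(Y))\}\to1/3$ in probability. For candidates $b_1,\ldots,b_M$, it follows that
\begin{equation}\label{eq:ex}
\Rn(w)=\frac1{27}+P\{\bar Y+Tb_w(\hat F_1(X_1))\}^2,\qquad R_0(w)=\frac1{27}+\frac19\int b_w^2.
\end{equation}
All fits depend only on $x_1$ and lie in $[-1,1]$, so $\Rn$ and $R^*$ lie in $[1/27,28/27]$. Hence Conditions 5 and 6 hold, and so does Condition 7 if $M^3=o(n)$.

Take $n$ even. The risk $\Rn$ uses each $b_m$ only on the grid $\G_n=\{i/(2n+1):0\le i\le2n\}$. The criterion $\C$ uses it only on $\G_n'=\{i/(n+1):0\le i\le n\}$. These grids share only the point $0$.

\medskip\noindent\emph{Part (a).} Let $b_1=\psi/2$ and $n_1=2$. Suppose smooth $b_1,\ldots,b_{k-1}$ have been chosen with $\int b_m\psi>0$. For the provisional list $b_1,\ldots,b_{k-1},0$, the unique minimizer of $R_0$ puts all weight on the last candidate. By \eqref{eq:R0}, $\hat w_k\to1$ in probability as $n\to\infty$. Choose an even $n_k>\max(n_{k-1},k^4)$ at which $\Pr(\hat w_k\ge1-1/k)\ge1-1/k$.

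Now choose a smooth $b_k$ with $|b_k|\le3/4$, $\int b_k=0$ and $\int b_k\psi>0$, which equals $0$ on $\G'_{n_k}$ and $1/2$ on $\G_{n_k}\setminus\{0\}$. To obtain one, modify $\psi/4$ on tiny intervals around the grid points, and restore the mean by a small correction away from them. At $n=n_k$, replacing the provisional $0$ by $b_k$ leaves $\C$ unchanged.

Let $M=k$ for $n_k\le n<n_{k+1}$, so that $M^3=o(n)$. Along $(n_k)$ we have $\hat w_M\to1$ in probability. Thus \eqref{eq:ex} gives $\Rn(\hat w)\to1/27+1/36=7/108$. The risk of the first candidate alone tends to $1/27+1/108=5/108$.

\medskip\noindent\emph{Part (b).} We take $b_1=g+\psi/2$ and $b_2=g-\psi/2$, so that $b_w=g+t\psi/2$ with $t=w_1-w_2$. Here $g=\sum_{k\ge2}g_k$. Each $g_k$ is a finite sum of smooth bumps with disjoint supports in $I_k=(2^{-k-1},2^{-k})$. Each bump is bounded by $1/4$ in absolute value, is symmetric about its center and has integral zero. It is therefore orthogonal to $\psi$. The function $g$ is smooth on $(0,1]$, and $g(0)=0$.

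Suppose $\bar g=g_2+\dots+g_{k-1}$ has been chosen, with $\bar g=0$ for $k=2$. With $\bar g$ in place of $g$, we have $R_0=\mathrm{const}+t^2/108$. So the selected value $\hat t$ tends to $0$ in probability, by \eqref{eq:R0}.

Let $\bar R(t)$ be the expression for $\Rn$ in \eqref{eq:ex} with $\bar g+\frac14\I_{I_k}$ in place of $g$. Put $\lambda_k=-\int_{I_k}\psi\in(0,1/8]$. By bounded convergence, as $n\to\infty$,
\[
\bar R(t)\to\mathrm{const}+(t^2-3\lambda_kt)/108
\]
in probability, uniformly on $[-1,1]$. Hence $\bar R(\hat t)-\min\bar R\to\lambda_k^2/48>0$. Choose an even $n_k$, larger than all earlier ones and with $2n_k+1$ prime, at which this difference exceeds $k/\sqrt{n_k}$ with probability at least $1-1/k$. There are infinitely many primes congruent to $1$ modulo $4$, so this is possible.

Let $g_k$ have a bump of central value $1/4$ at each point of $\G_{n_k}\cap I_k$. Make the bumps so narrow that they miss $\G'_{n_k}$ and both grids of every earlier stage. Primality ensures that the centers lie on none of these grids.

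The final function $g$ equals $\bar g$ on $\G'_{n_k}$ and $\bar g+\frac14\I_{I_k}$ on $\G_{n_k}$. Thus, at $n=n_k$, the excess risk exceeds $k/\sqrt n$ with probability at least $1-1/k$. Since $\Rn$ and $\xi_n$ lie in $[1/27,28/27]$, \eqref{eq:GLZ} would make it $O_p(n^{-1/2})$, a contradiction.\qed

\end{document}
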